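\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\W{\mathbb{W}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\I{\mathbf{I}}
\def\eps{\varepsilon}

\begin{document}

\title{A Trichotomy for Weak Continuity of Nonlinear Filters with Arbitrary Continuous Observation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how far the known sufficient conditions for weak continuity of nonlinear filters can be relaxed. The two standard conditions require continuity in total variation of either the transition kernel or the observation kernel. We add a third condition: the transition kernel is setwise continuous, and the observation kernel has a density. We then show that there is no fourth one, in the following sense. Fix a Borel transition kernel and a control-independent Borel sensor with inputs in $\R^d,$ and let the sensor read a function $h$ of the hidden state. The model is semi-uniform Feller for all continuous $h$ if and only if one of the three conditions holds. The same criterion applies to weak continuity of the filter if there are no controls, or if no control sends all states to one point. For every other pair of kernels we construct a counterexample with a Lipschitz $h,$ which can be infinitely differentiable when the states are Euclidean. For additive noise and weakly continuous uncontrolled dynamics, if both standard conditions fail, then the filter is discontinuous for a uniformly dense set of continuous functions $h.$
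\end{abstract}

\section{Introduction}\label{s1}

A control problem with incomplete observations is usually replaced with a Markov decision process whose states are beliefs, that is, conditional distributions of the hidden state \cite{BS,Rh,Yu}. The transition probability $\hat q$ of this belief-MDP describes the nonlinear filter. Its weak continuity is used to prove that optimal policies exist and that approximations converge. Weak continuity of the original model does not guarantee this property \cite[Example 4.1]{FKZ}.

We work with the partially observable Markov decision process (POMDP) called ${\rm POMDP}_2$ in \cite{FK,FKZSIAM}. The sets $\W$ of hidden states, $\Y$ of observations, and $\A$ of controls are Borel subsets of Polish spaces. The next state is drawn from a kernel $P_2(dw'|w,a),$ and the next observation is then drawn from a kernel $Q_2(dy|a,w').$ Each of the following conditions implies weak continuity of $\hat q$:
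\begin{itemize}
\item[(i)] $P_2$ is weakly continuous, and $Q_2$ is continuous in total variation;
\item[(ii)] $P_2$ is continuous in total variation, and $Q_2$ is continuous in total variation in $a.$
\end{itemize}
Condition (i) is due to Feinberg, Kasyanov, and Zgurovsky \cite{FKZ}. Condition (ii) is due to Kara, Saldi, and Y\"uksel \cite{KSY} when $Q_2$ does not depend on $a,$ and it was extended in \cite{FKZSIAM}. Both conditions make the joint kernel $P(dw'dy|w,a)$ semi-uniform Feller \cite{FKZSIAM,FKZJOT}. Later work verifies conditions of these two types for explicit equations \cite{FIKK}, gives Wasserstein versions of them \cite{DKY}, and applies them to diffusions \cite{DPY}; see also the survey \cite{KY}.

Feinberg and Kasyanov \cite{FK} characterized the semi-uniform Feller property by countable families of test functions, and they asked whether it forces either (i) or (ii). Their Example~1 shows that it does not. In that example, however, the observation kernel is constant on all states that the dynamics can reach. The example thus relies on the position of one kernel relative to the other. It leaves open whether there are other conditions which, like (i) and (ii), restrict each kernel separately.

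To settle this question, we fix $P_2$ and a \emph{sensor}, which is an arbitrary stochastic kernel $Q$ on $\Y$ given $\R^d.$ We connect them by a continuous \emph{observation function} $h:\W\to\R^d,$ so that $Q_2(\,\cdot\,|a,w')=Q(\,\cdot\,|h(w')).$ The observation equation $y=h(w')+\xi$ is a special case. Consider three assumptions.
\begin{center}
\begin{tabular}{c|l|l}
Assumption & Transition kernel $P_2$ & Sensor $Q$\\ \hline
(W) & weakly continuous & continuous in total variation\\
(S) & setwise continuous & dominated by one finite measure\\
(T) & continuous in total variation & arbitrary
\end{tabular}
\end{center}
Assumptions (W) and (T) correspond to (i) and (ii). To our knowledge, sufficiency of (S) has not been recorded before.

The main results, Theorems~\ref{th:suf} and~\ref{th:weak}, show that this table is complete. The kernel $P$ is semi-uniform Feller for all continuous $h$ if and only if (W), (S), or (T) holds. The same is true for weak continuity of $\hat q,$ except that only weak continuity of $P_2$ is needed at controls that send all states to one point. Earlier counterexamples, such as \cite[Example 4.1]{FKZ}, use specially designed kernels. Here both kernels are given, and only $h$ is constructed. Necessity refers to the whole family of observation functions; for a single $h$ the three assumptions are not necessary.

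For additive noise, (S) implies (W), and the conclusion is stronger. For weakly continuous uncontrolled dynamics, weak continuity of the filter survives all small uniform perturbations of a given $h$ only under (W) or (T). We also show that infinitely differentiable functions cannot be replaced with analytic ones in the main results.

Several ingredients are classical. Sufficiency of (S) rests on the argument by which a product of two strong Feller kernels is continuous in total variation \cite[Chapter~1]{Re}. One of our constructions is a gliding hump argument of the Dieudonn\'e--Grothendieck type. The other is related to constructions of perfect sets of mutually singular measures; cf.\ \cite{MPW}. The additional difficulty is that a filter can be continuous while the law of the observation is discontinuous in total variation \cite[Remark~1]{FK}. We therefore make the observation reveal almost nothing about the mean of a test function at the limit, while it reveals a fixed amount along the sequence.

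Section~\ref{s2} presents these constructions for general sequences of measures. Section~\ref{s3} applies them to POMDPs and belief-MDPs, and Section~\ref{s4} deals with additive noise.

\section{Stochastic Kernels Acting on Convergent Sequences of Measures}\label{s2}

All stochastic kernels in this paper are Borel measurable. We write $\B(\W)$ for the Borel $\sigma$-field, $C_b(\W)$ for the set of bounded continuous real functions, and $\PP(\W)$ for the set of probability measures with the topology of weak convergence. The indicator of a set $B$ is $\I_B,$ and the Dirac measure at $w$ is $\delta_w.$ We fix a countable algebra $\C$ generating $\B(\Y).$

For a finite signed measure $\sigma$ on $\W,$ let $\|\sigma\|:=|\sigma|(\W).$ For a bounded Borel function $f,$ let $\sigma(f):=\int f\,d\sigma,$ and let $f\sigma$ be the signed measure with density $f$ with respect to $\sigma.$ For a stochastic kernel $\Psi$ on $\Y$ given $\W,$ let
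\[
\sigma\Psi(C):=\int_\W\Psi(C|w)\,\sigma(dw),\qquad C\in\B(\Y).
\]
Then $\|\sigma\Psi\|\le\|\sigma\|.$ Finite measures $\nu_n$ converge to $\nu$ \emph{weakly} if $\nu_n(f)\to\nu(f)$ for all $f\in C_b(\W),$ \emph{setwise} if $\nu_n(B)\to\nu(B)$ for all $B\in\B(\W),$ and \emph{in total variation} if $\|\nu_n-\nu\|\to0.$ The corresponding types of continuity of kernels are defined by sequences. Recall that finite measures on $\W$ are inner regular with respect to compact sets.

\begin{definition}
A stochastic kernel $\Psi$ is \emph{dominated on a set $V$} if there is a finite measure $m$ such that $\Psi(\,\cdot\,|x)\ll m$ for all $x\in V.$ It is \emph{dominated} if this holds on its whole domain.
\end{definition}

A kernel that is setwise continuous on a separable metric space is dominated: take $m=\sum_j2^{-j}\Psi(\,\cdot\,|x_j)$ for a dense sequence $\{x_j\}.$ In particular, continuity in total variation implies domination. The following lemma is the classical argument mentioned in the introduction.

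\begin{lemma}\label{l:dom}
Let $\Psi$ be a dominated stochastic kernel on $\Y$ given $\W,$ and let probability measures $\nu_n$ converge setwise to $\nu.$ Then $\|(f\nu_n-f\nu)\Psi\|\to0$ for each bounded Borel function $f.$
\end{lemma}
\begin{proof}
Let $|f|\le1$ and $\eps>0.$ Since $L_1(m)$ is separable, the set $\{\Psi(\,\cdot\,|w):w\in\W\}$ is separable in norm. For $\kappa\in\PP(\Y),$ the function $\|\Psi(\,\cdot\,|w)-\kappa\|=2\sup_{C\in\C}|\Psi(C|w)-\kappa(C)|$ is Borel in $w.$ Hence there are a countable Borel partition $\{B_j\}$ of $\W$ and measures $\kappa_j\in\PP(\Y)$ such that $\|\Psi(\,\cdot\,|w)-\kappa_j\|\le\eps$ on $B_j.$ For each $l,$
\[
\|(f\nu_n-f\nu)\Psi\|\le2\eps+\sum_{j\le l}|(f\nu_n-f\nu)(B_j)|+(\nu_n+\nu)\Big(\bigcup_{j>l}B_j\Big).
\]
Let $n\to\infty,$ then $l\to\infty,$ and then $\eps\to0.$
\end{proof}

We next describe the functions from which the counterexamples are built.

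\begin{definition}\label{d:reg}
A function $u$ from $\W$ to a Euclidean space is \emph{regular} if it is bounded and Lipschitz. In this case $[u]_k,$ $k=1,2,\ldots,$ denotes the sum of its supremum norm and its Lipschitz constant.

If $\W$ is a subset of a Euclidean space, we also allow a second reading. In it, $u$ is \emph{regular} if it is the restriction of a bounded $C^\infty$ function whose derivatives of each order are bounded, and $[u]_k$ is the $C^k$ norm of that function.
\end{definition}

All results below hold under either reading, because the constructions use only the following two facts.
\begin{itemize}
\item[(R1)] If $K\subset O\subset\W,$ where $K$ is compact and $O$ is open in $\W,$ then $\I_K\le\varphi\le\I_O$ for some regular $\varphi.$ Consequently, for a finite measure $\lambda$ and $B\in\B(\W),$ there are regular functions $\varphi:\W\to[0,1]$ with arbitrarily small $\lambda\{\varphi\ne\I_B\}.$
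\item[(R2)] If $u_k$ are regular and $[u_k]_k\le2^{-k}r,$ $k=1,2,\ldots,$ then $\sum_ku_k$ is regular and bounded by $r.$
\end{itemize}

For a stochastic kernel $Q$ on $\Y$ given $\R^d$ and a Borel function $h:\W\to\R^d,$ we write $Q_x:=Q(\,\cdot\,|x)$ and $Q^h(\,\cdot\,|w):=Q_{h(w)}.$ The next lemma finds a set on which a lack of domination is present in every neighborhood.

\begin{lemma}\label{l:F}
Let $Q$ not be dominated on an open set $V\subset\R^d.$ Then there are $\delta>0,$ a nonempty set $F\subset V,$ and a complete metric $\rho_F$ on $F$ such that:
\begin{itemize}
\item[{\rm(a)}] the inclusion $F\to\R^d$ and the functions $x\mapsto Q_x(C),$ $C\in\C,$ are $\rho_F$-continuous;
\item[{\rm(b)}] for each nonempty $\rho_F$-open set $O\subset F$ and each finite measure $m$ on $\Y,$ there are $x\in O$ and $N\in\B(\Y)$ with $m(N)=0$ and $Q_x(N)>\delta.$
\end{itemize}
\end{lemma}
\begin{proof}
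Call a set $D\subset V$ \emph{$\delta$-small} if there is a finite measure $m$ such that $Q_x(N)\le\delta$ for all $x\in D$ and all $m$-null Borel sets $N.$ Countably many finite measures are dominated by one finite measure. Therefore, countable unions of $\delta$-small sets are $\delta$-small. For the same reason, if $V$ were $1/j$-small for all $j,$ then $Q$ would be dominated on $V.$ Fix $\delta>0$ for which $V$ is not $\delta$-small.

A Borel map from a Polish space to a second countable space becomes continuous in some finer Polish topology \cite[Theorem 13.11]{Ke}. Apply this to the map $x\mapsto(Q_x(C))_{C\in\C}$ on $V.$ In the new topology, the union of all $\delta$-small open sets is $\delta$-small by the Lindel\"of property. Its complement $F$ is nonempty and closed, and no nonempty relatively open subset of $F$ is $\delta$-small. Let $\rho_F$ be a complete metric for the new topology on $F.$
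\end{proof}

\begin{lemma}\label{l:half}
Let a finite measure $\nu$ have no atoms in a Borel set $B,$ and let $g\in L_1(\nu).$ Then there is a Borel set $G\subset B$ such that $\nu(G)=\nu(B)/2$ and
\[
\int_Gg\,d\nu\ge\frac14\int_B|g|\,d\nu-\Big|\int_Bg\,d\nu\Big|.
\]
\end{lemma}
\begin{proof}
Assume $\nu(B)>0,$ and let $t$ be a median of $g$ on $B.$ Choose $G\subset B$ of measure $\nu(B)/2$ such that $g\ge t$ on $G$ and $g\le t$ on $B\setminus G.$ Let $g^\pm:=(|g|\pm g)/2.$ If $t\ge0,$ then $\int_Gg\,d\nu\ge\frac12\int_Bg^+d\nu.$ If $t<0,$ then $\int_Gg\,d\nu-\int_Bg\,d\nu=\int_{B\setminus G}g^-d\nu\ge\frac12\int_Bg^-d\nu.$ Either inequality implies the claim.
\end{proof}

The following theorem is the basis of the necessity results in this paper.

\begin{theorem}\label{th:core}
Let finite measures $\nu_n$ on $\W$ converge weakly to a finite measure $\nu,$ let $Q$ be a stochastic kernel on $\Y$ given $\R^d,$ and let $V\subset\R^d$ be open. Suppose that one of the following conditions holds:
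\begin{itemize}
\item[{\rm(a)}] the convergence is not setwise, the support of $\nu$ has at least two points, and $Q$ is not continuous in total variation on $V;$
\item[{\rm(b)}] the convergence is setwise but not in total variation, and $Q$ is not dominated on $V.$
\end{itemize}
Then there are a regular function $h:\W\to V$ and a function $f\in C_b(\W)$ such that
\begin{equation}\label{eq:gap}
\limsup_{n\to\infty}\|(f\nu_n)Q^h\|>\|(f\nu)Q^h\|.
\end{equation}
\end{theorem}

\begin{proof}[Proof under condition {\rm(a)}]
By regularity of $\nu,$ convergence on all open sets implies setwise convergence. In view of the portmanteau theorem, there are therefore an open set $O\ne\W$ and $\eps>0$ such that $\limsup_n\nu_n(O)\ge\nu(O)+2\eps.$ Let $\Delta(w)$ be the distance from $w$ to $\W\setminus O.$ For $r>0$ the set $\{\Delta\ge r\}$ is a closed subset of $O,$ and so
\begin{equation}\label{eq:layer}
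\limsup_{n\to\infty}\nu_n\{0<\Delta<r\}\ge2\eps.
\end{equation}

Take nonnegative $g_1,g_2\in C_b(\W)$ with disjoint supports and with $\nu(g_1)=\nu(g_2)=\nu(\W).$ The complements of their supports cover $\W.$ By \eqref{eq:layer} and monotonicity in $r,$ for one index $i$ the open sets $U_r:=\{0<\Delta<r\}\setminus\operatorname{supp}g_i$ satisfy $\limsup_n\nu_n(U_r)\ge\eps$ for all $r>0.$ Let $f:=1-g_i.$ Then $\nu(f)=0,$ and $f=1$ on each $U_r.$

There are $x_0\in V$ and $\delta>0$ such that $\|Q_x-Q_{x_0}\|\ge\delta$ for some points $x$ arbitrarily close to $x_0.$ Let $\gamma:=\eps\delta/16,$ and choose $r_1>0$ with $\nu\{0<\Delta\le r_1\}<\gamma.$ Set $n_0:=0.$ Given $r_k,$ choose $n_k>n_{k-1}$ such that
\[
\nu_{n_k}(U_{r_k})>\eps/2\qquad\text{and}\qquad\nu_{n_k}\{r_k\le\Delta\le r_1\}<\gamma.
\]
The second inequality holds for all large indices because the set in it is closed. Next choose a compact set $K_k\subset U_{r_k}$ with $\nu_{n_k}(K_k)>\eps/2$ and $\nu_{n_k}(U_{r_k}\setminus K_k)<\gamma,$ and choose $r_{k+1}\in(0,\min_{K_k}\Delta).$ Then
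\begin{equation}\label{eq:small}
\nu(U_{r_1})<\gamma\qquad\text{and}\qquad\nu_{n_k}(U_{r_1}\setminus K_k)<2\gamma.
\end{equation}

The open sets $O_k:=U_{r_k}\cap\{\Delta>r_{k+1}\}$ are disjoint. By (R1), there are regular functions with $\I_{K_k}\le\varphi_k\le\I_{O_k}.$ By (R2), we can choose points $x_k$ with $\|Q_{x_k}-Q_{x_0}\|\ge\delta$ so close to $x_0$ that
\[
h:=x_0+\sum_k(x_k-x_0)\varphi_k
\]
is regular and takes values in $V.$ We have $h=x_k$ on $K_k$ and $h=x_0$ outside $U_{r_1}.$ Thus, for each finite measure $\sigma,$
\[
(f\sigma)Q^h=\sigma(f)Q_{x_0}+\int_{U_{r_1}}(Q_{h(w)}-Q_{x_0})\,\sigma(dw).
\]
Now \eqref{eq:small} gives $\|(f\nu)Q^h\|\le2\gamma$ and
\[
\|(f\nu_{n_k})Q^h\|\ge\eps\delta/2-4\gamma-|\nu_{n_k}(f)|=4\gamma-|\nu_{n_k}(f)|.
\]
Since $\nu_{n_k}(f)\to0,$ inequality \eqref{eq:gap} holds.
\end{proof}

\begin{proof}[Proof under condition {\rm(b)}]
We first construct Borel functions $f_0$ and $\theta$ with a strict gap as in \eqref{eq:gap}, and then we modify them on a small set.

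\emph{Step 1: two sets of equal measure.} The parts of the measures $\nu_n$ singular with respect to $\nu$ are carried by one $\nu$-null Borel set $Z_0,$ and $\nu_n(Z_0)\to0.$ Write the absolutely continuous parts as $(1+g_n)\nu.$ Then
\begin{equation}\label{eq:weaknull}
\int_Bg_n\,d\nu=\nu_n(B\setminus Z_0)-\nu(B)\to0,\qquad B\in\B(\W).
\end{equation}
Let $D$ be the countable set of atoms of $\nu.$ Since $g_n\ge-1$ and $g_n\to0$ pointwise on $D,$ dominated convergence gives $\int_D|g_n|\,d\nu=\int_Dg_n\,d\nu+2\int_Dg_n^-\,d\nu\to0.$ Split $\W\setminus D$ into Borel sets $E$ and $E'$ with $\nu(E)=\nu(E').$ Recall that $\|\nu_n-\nu\|\not\to0.$ After passing to a subsequence and, if necessary, exchanging $E$ and $E',$ we have
\begin{equation}\label{eq:osc}
\int_E|g_n|\,d\nu\ge\eps>0\qquad\text{for all }n.
\end{equation}
Let $f_0:=\I_E-\I_{E'}.$

Take $\delta,$ $F,$ and $\rho_F$ from Lemma~\ref{l:F}, and let $\beta:=\eps\delta/8.$ Let $\lambda:=\nu+\sum_n2^{-n}\nu_n.$ By the Vitali--Hahn--Saks theorem, there is $\gamma>0$ such that
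\begin{equation}\label{eq:VHS}
\lambda(Z)\le2\gamma\quad\text{implies}\quad\nu(Z)\le\beta/5\ \text{ and }\ \sup_n\nu_n(Z)\le\beta/5.
\end{equation}
Fix $x_*\in F$ and $r_0>0$ such that $V$ contains the closed Euclidean ball with center $x_*$ and radius $r_0.$

\emph{Step 2: induction.} Call a function $\theta:\W\to F$ \emph{balanced} if it equals $x_*$ on $D$ and there are finite Borel partitions $\{E_i\}_{i\le l}$ of $E$ and $\{E_i'\}_{i\le l}$ of $E'$ such that $\nu(E_i)=\nu(E_i')$ and $\theta$ is constant on $E_i\cup E_i'$ for each $i.$ For a balanced function, $(f_0\nu)Q^\theta=0.$

Let $\theta_0\equiv x_*$ and $n_0:=0.$ For $k=1,2,\ldots$ we construct a balanced function $\theta_k,$ a regular function $u_k,$ an index $n_k>n_{k-1},$ and a number $r_k>0$ such that:
\begin{itemize}
\item[(P1)] $\sup_w\rho_F(\theta_k(w),\theta_{k-1}(w))\le2^{-k}\min_{j<k}r_j;$
\item[(P2)] $[u_k]_k\le2^{-k}r_0$ and $\lambda\{u_k\ne\theta_k-\theta_{k-1}\}\le2^{-k}\gamma;$
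\item[(P3)] $\|(f_0\nu_{n_k})Q^\theta\|>\beta$ for each Borel $\theta:\W\to F$ with $\sup_w\rho_F(\theta(w),\theta_k(w))\le r_k.$
\end{itemize}

Suppose that $\theta_{k-1}=x_i$ on $E_i\cup E_i',$ $i\le l.$ Fix Borel sets $G_i'\subset E_i'$ with $\nu(G_i')=\nu(E_i')/2.$ For each $n,$ let $G_{i,n}\subset E_i$ be the set given by Lemma~\ref{l:half} for $g_n.$ We have $\nu_n(G_{i,n})\ge\nu(E_i)/2+\int_{G_{i,n}}g_n\,d\nu$ and $\nu_n(G_i')\to\nu(E_i)/2.$ In view of \eqref{eq:weaknull}, there are nonnegative numbers $e_n\to0$ such that
\[
\nu_n(G_{i,n})-\nu_n(G_i')\ge\frac14\int_{E_i}|g_n|\,d\nu-e_n,\qquad i\le l.
\]
Choose $n_k>n_{k-1}$ with $le_{n_k}<\beta,$ and let $G_i:=G_{i,n_k}.$ By \eqref{eq:osc},
\begin{equation}\label{eq:adv}
\sum_{i\le l}t_i\big(\nu_{n_k}(G_i)-\nu_{n_k}(G_i')\big)\ge\frac{\eps\delta}4-le_{n_k}>\beta\qquad\text{for all }t_1,\ldots,t_l\in[\delta,1].
\end{equation}

By (R1), there are regular functions $\varphi_i$ with $\sum_i\lambda\{\varphi_i\ne\I_{G_i\cup G_i'}\}\le2^{-k}\gamma.$ Apply Lemma~\ref{l:F}(b) to $m:=\sum_iQ_{x_i}$ and to a $\rho_F$-neighborhood of each $x_i,$ and take the union of the resulting null sets. This gives points $x_i'\in F$ and a Borel set $N$ such that
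\[
Q_{x_i}(N)=0\qquad\text{and}\qquad Q_{x_i'}(N)>\delta,\qquad i\le l.
\]
Define
\[
\theta_k:=\theta_{k-1}+\sum_i(x_i'-x_i)\I_{G_i\cup G_i'},\qquad u_k:=\sum_i(x_i'-x_i)\varphi_i.
\]
The function $\theta_k$ is balanced. The neighborhoods are chosen after the functions $\varphi_i.$ By Lemma~\ref{l:F}(a), they can be taken so small that (P1) and (P2) hold.

Inequality \eqref{eq:adv} with $t_i=Q_{x_i'}(N)$ states that $(f_0\nu_{n_k})Q^{\theta_k}(N)>\beta.$ Since the algebra $\C$ generates $\B(\Y),$ the same inequality holds with some $C\in\C$ in place of $N.$ The function $\theta_k$ takes finitely many values, and $x\mapsto Q_x(C)$ is $\rho_F$-continuous. Hence (P3) holds for a sufficiently small $r_k.$

\emph{Step 3: passage to the limit.} By (P1) and completeness, the functions $\theta_k$ converge uniformly in $\rho_F$ to a function $\theta:\W\to F,$ and $\sup_w\rho_F(\theta(w),\theta_k(w))\le r_k$ for all $k.$ They also converge pointwise in $\R^d,$ so $\theta$ is Borel. By Lemma~\ref{l:F}(a) and dominated convergence, $(f_0\nu)Q^\theta$ vanishes on $\C.$ Together with (P3), this gives
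\[
(f_0\nu)Q^\theta=0\qquad\text{and}\qquad\|(f_0\nu_{n_k})Q^\theta\|>\beta,\quad k=1,2,\ldots.
\]
By (P2) and (R2), the function $h:=x_*+\sum_ku_k$ is regular, takes values in $V,$ and satisfies $\lambda\{h\ne\theta\}\le\gamma.$ By (R1), there is $f\in C_b(\W)$ with $|f|\le1$ and $\lambda\{f\ne f_0\}\le\gamma.$ According to \eqref{eq:VHS}, $\|(f\sigma)Q^h-(f_0\sigma)Q^\theta\|\le2\beta/5$ for $\sigma=\nu$ and for $\sigma=\nu_n.$ Therefore,
\[
\|(f\nu)Q^h\|\le2\beta/5<3\beta/5\le\|(f\nu_{n_k})Q^h\|,\qquad k=1,2,\ldots.\qedhere
\]
\end{proof}

\section{Continuity of Transition Probabilities for POMDPs and Belief-MDPs}\label{s3}

The joint kernel of the next state and observation is
\[
P(B\times C|w,a):=\int_BQ_2(C|a,w')P_2(dw'|w,a),\qquad B\in\B(\W),\ C\in\B(\Y).
\]
For a belief $z\in\PP(\W)$ and a control $a,$ let $\nu_{z,a}:=\int P_2(\,\cdot\,|w,a)z(dw).$ Draw $W$ from $\nu_{z,a},$ and then draw $Y$ from $Q_2(\,\cdot\,|a,W).$ The conditional distribution of $W$ given $Y$ is a random element of $\PP(\W),$ and $\hat q(\,\cdot\,|z,a)$ is its law. A model is \emph{uncontrolled} if $\A$ is a singleton.

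\begin{definition}[\cite{FKZJOT}]
The kernel $P$ is \emph{semi-uniform Feller} if, whenever $(w_n,a_n)\to(w,a)$ and $f\in C_b(\W),$
\begin{equation}\label{eq:SUF}
\sup_{C\in\B(\Y)}\Big|\int_\W f(w')P(dw',C|w_n,a_n)-\int_\W f(w')P(dw',C|w,a)\Big|\to0.
\end{equation}
\end{definition}

\begin{theorem}[{\cite{FKZSIAM}; see also \cite[Section 4]{FK}}]\label{th:known}
Each of conditions {\rm(i)} and {\rm(ii)} from Section~\ref{s1} implies that $P$ is semi-uniform Feller. If $P$ is semi-uniform Feller, then $\hat q$ is weakly continuous.
\end{theorem}

The next theorem gives the third sufficient condition. It requires no continuity of the observation kernel in the state.

\begin{theorem}\label{th:third}
Let $P_2$ be setwise continuous, let $Q_2(\,\cdot\,|a,\,\cdot\,)$ be dominated for each $a\in\A,$ and let $a\mapsto Q_2(\,\cdot\,|a,w')$ be continuous in total variation for each $w'\in\W.$ Then $P$ is semi-uniform Feller, and $\hat q$ is weakly continuous.
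\end{theorem}
\begin{proof}
Let $(w_n,a_n)\to(w,a)$ and $|f|\le1.$ Write
\begin{equation}\label{eq:mu}
\mu_n:=P_2(\,\cdot\,|w_n,a_n),\qquad\mu:=P_2(\,\cdot\,|w,a).
\end{equation}
Let $\Psi:=Q_2(\,\cdot\,|a,\,\cdot\,)$ and $e_n(w'):=\|Q_2(\,\cdot\,|a_n,w')-Q_2(\,\cdot\,|a,w')\|.$ The supremum in \eqref{eq:SUF} is at most $\mu_n(e_n)+\|(f\mu_n-f\mu)\Psi\|.$ The second term tends to zero by Lemma~\ref{l:dom}. Setwise convergence gives $\limsup_n\mu_n(e_n)\le\mu(\sup_{j\ge l}e_j)$ for each $l,$ and the right-hand side tends to zero as $l\to\infty.$ Thus $P$ is semi-uniform Feller, and Theorem~\ref{th:known} applies.
\end{proof}

\begin{example}
Let $\W=[0,1],$ and let the model be uncontrolled. Let $P_2(\,\cdot\,|0)$ be the uniform distribution, and for $w>0$ let $P_2(dw'|w)$ have a density proportional to $1+\sin(w'/w).$ This kernel is setwise continuous by the Riemann--Lebesgue lemma, and it is not continuous in total variation at $0.$ For the observation $y=\I_{[0,1/2]}(w'),$ neither (i) nor (ii) holds, even after a change of $Q_2$ on a Lebesgue-null set. Theorem~\ref{th:third} applies to this observation and to every other Borel observation kernel with a countable set $\Y.$
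\end{example}

From now on $Q$ is a stochastic kernel on $\Y$ given $\R^d,$ and $Q_2(\,\cdot\,|a,w')=Q^h(\,\cdot\,|w').$ We denote the corresponding kernels $P$ and $\hat q$ by $P^h$ and $\hat q^h.$ Assumptions (W), (S), and (T) are those listed in the table in Section~\ref{s1}. In the notation \eqref{eq:mu}, property \eqref{eq:SUF} for $P^h$ is equivalent to
\begin{equation}\label{eq:SUFh}
\|(f\mu_n-f\mu)Q^h\|\to0.
\end{equation}
The conditional expectation of $f(W)$ given $Y=y$ is the density of $(f\nu_{z,a})Q^h$ with respect to $\nu_{z,a}Q^h.$ Therefore,
\begin{equation}\label{eq:key}
\int_{\PP(\W)}|z'(f)|\,\hat q^h(dz'|z,a)=\|(f\nu_{z,a})Q^h\|,\qquad f\in C_b(\W).
\end{equation}
The integrand is bounded and continuous. Thus, if $\hat q^h$ is weakly continuous, then the right-hand side of \eqref{eq:key} is continuous in $(z,a).$

The following two theorems are the main results of this paper.

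\begin{theorem}\label{th:suf}
For stochastic kernels $P_2$ on $\W$ given $\W\times\A$ and $Q$ on $\Y$ given $\R^d,$ statements {\rm(a)--(c)} are equivalent:
\begin{itemize}
\item[{\rm(a)}] at least one of Assumptions {\rm(W), (S), (T)} holds;
\item[{\rm(b)}] $P^h$ is semi-uniform Feller for each continuous $h:\W\to\R^d;$
\item[{\rm(c)}] $P^h$ is semi-uniform Feller for each regular $h:\W\to\R^d.$
\end{itemize}
\end{theorem}
\begin{proof}
For a continuous $h,$ the kernel $Q^h$ inherits from $Q$ both domination and continuity in total variation. So (a) implies (b) by Theorems~\ref{th:known} and~\ref{th:third}. Clearly, (b) implies (c).

Assume (c). Formula \eqref{eq:SUFh} for a constant $h$ shows that $P_2$ is weakly continuous. Suppose that (a) fails. Then one of two cases occurs.

\emph{Case 1: $P_2$ is not setwise continuous, and $Q$ is not continuous in total variation.} Choose $(w_n,a_n)\to(w,a)$ for which the measures \eqref{eq:mu} do not converge setwise. Then $\W$ has at least two points. Let $\kappa$ be the sum of two distinct Dirac measures, and apply Theorem~\ref{th:core}(a) to $\nu_n:=\mu_n+\kappa,$ $\nu:=\mu+\kappa,$ and $V:=\R^d.$

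\emph{Case 2: $P_2$ is setwise continuous but not continuous in total variation, and $Q$ is not dominated.} Choose $(w_n,a_n)\to(w,a)$ with $\|\mu_n-\mu\|\not\to0,$ and apply Theorem~\ref{th:core}(b) to $\nu_n:=\mu_n,$ $\nu:=\mu,$ and $V:=\R^d.$

In both cases $\nu_n-\nu=\mu_n-\mu,$ and \eqref{eq:gap} contradicts \eqref{eq:SUFh}.
\end{proof}

For the filter there is one exception. If $\A=\W$ and $P_2(\,\cdot\,|w,a)=\delta_a,$ then the next belief is $\delta_a$ for every sensor. Call a control $a$ \emph{resetting} if there is $v\in\W$ such that $P_2(\,\cdot\,|w,a)=\delta_v$ for all $w\in\W.$ Let $\A_0$ be the set of resetting controls.

\begin{theorem}\label{th:weak}
For stochastic kernels $P_2$ on $\W$ given $\W\times\A$ and $Q$ on $\Y$ given $\R^d,$ statements {\rm(a)--(c)} are equivalent:
\begin{itemize}
\item[{\rm(a)}] $P_2$ is weakly continuous, and at least one of Assumptions {\rm(W), (S), (T)} holds for $Q$ and the restriction of $P_2$ to $\W\times(\A\setminus\A_0);$
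\item[{\rm(b)}] $\hat q^h$ is weakly continuous for each continuous $h:\W\to\R^d;$
\item[{\rm(c)}] $\hat q^h$ is weakly continuous for each regular $h:\W\to\R^d.$
\end{itemize}
If $\A_0=\emptyset$ or the model is uncontrolled, these statements are equivalent to those in Theorem~\ref{th:suf}.
\end{theorem}
\begin{proof}
Assume (a). The set $\A_0$ is closed because $P_2$ is weakly continuous and weak limits of Dirac measures are Dirac measures. Theorems~\ref{th:suf} and~\ref{th:known}, applied to the open set of controls $\A\setminus\A_0,$ show that $\hat q^h$ is weakly continuous at all points $(z,a)$ with $a\notin\A_0.$

Let $(z_n,a_n)\to(z,a)$ with $a\in\A_0.$ Then $\nu_{z_n,a_n}$ converges weakly to $\nu_{z,a}=\delta_v$ for some $v.$ Let $g(w)$ be the minimum of $1$ and the distance from $w$ to $v.$ We have
\[
\int z'(g)\,\hat q^h(dz'|z_n,a_n)=\nu_{z_n,a_n}(g)\to0.
\]
Hence the next belief converges to $\delta_v$ in probability. Under $\hat q^h(\,\cdot\,|z,a)$ it equals $\delta_v.$ This proves (b), and (b) implies (c).

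Assume (c). For a constant $h,$ the measure $\hat q^h(\,\cdot\,|\delta_w,a)$ is concentrated at $P_2(\,\cdot\,|w,a).$ So $P_2$ is weakly continuous. If (a) fails, then one of the two cases in the preceding proof occurs with $a\notin\A_0.$

In Case 2 let $z_n:=\delta_{w_n}$ and $z:=\delta_w.$ In Case 1, since $a$ is not resetting, there is $w^*\in\W$ such that the support of $\mu+P_2(\,\cdot\,|w^*,a)$ has at least two points. Let $z_n:=(\delta_{w_n}+\delta_{w^*})/2$ and $z:=(\delta_w+\delta_{w^*})/2.$ For some open set $O$ we have $\limsup_n\mu_n(O)>\mu(O),$ while $\liminf_nP_2(O|w^*,a_n)\ge P_2(O|w^*,a).$ Thus $\nu_{z_n,a_n}$ converges to $\nu_{z,a}$ weakly but not setwise.

In both cases Theorem~\ref{th:core} applies to $\nu_n:=\nu_{z_n,a_n}$ and $\nu:=\nu_{z,a}.$ By \eqref{eq:gap} and \eqref{eq:key}, $\hat q^h$ is not weakly continuous for some regular $h.$ This contradicts (c).

For the last claim, note that if the only control is resetting, then $P_2$ is constant and (T) holds.
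\end{proof}

The following corollary shows that there is no fourth sufficient condition that restricts the two kernels separately and is preserved by smooth substitutions in the observation kernel.

\begin{corollary}
Consider uncontrolled models with $\W=\R^d.$ Let $\mathfrak P$ be a nonempty set of transition kernels. Let $\mathfrak Q$ be a nonempty set of observation kernels such that $Q^h\in\mathfrak Q$ for all $Q\in\mathfrak Q$ and all $C^\infty$ functions $h:\R^d\to\R^d.$ The filter is weakly continuous for every pair in $\mathfrak P\times\mathfrak Q$ if and only if one and the same assumption among {\rm(W), (S), (T)} holds for all these pairs.
\end{corollary}
\begin{proof}
Only necessity needs a proof. By Theorem~\ref{th:weak}, each pair satisfies one of the three assumptions. In particular, all kernels in $\mathfrak P$ are weakly continuous. If one of them is not setwise continuous, then all kernels in $\mathfrak Q$ are continuous in total variation, and (W) holds. If all are setwise continuous and one is not continuous in total variation, then all kernels in $\mathfrak Q$ are dominated, and (S) holds. Otherwise (T) holds.
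\end{proof}

\begin{remark}
The discontinuity constructed in Theorem~\ref{th:weak} affects optimal values. Suppose that, after observing $Y,$ one chooses $u\in\{-1,1\}$ and pays $uf(W).$ The minimal expected cost is the negative of \eqref{eq:key}, and therefore it is discontinuous in $(z,a).$
\end{remark}

\begin{remark}
If the sensor depends on the control, Theorem~\ref{th:third} still applies, and Theorem~\ref{th:weak} gives a necessary condition for each fixed control. We do not claim a complete characterization in that case.
\end{remark}

\section{Continuity of Filters with Additive Observation Noise}\label{s4}

In this section $\Y=\R^d$ and $y=h(w')+\xi,$ where the noise $\xi$ is independent of the state and has a distribution $\eta.$ Thus $Q(C|x)=\eta(C-x).$ If $\eta$ is absolutely continuous, then $Q$ is continuous in total variation, because translations are continuous in $L_1.$

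Otherwise, fix a Lebesgue-null Borel set $N$ carrying the singular part of $\eta,$ and let $s:=\eta(N)>0.$ By Fubini's theorem, for each finite measure $m$ on $\R^d,$
\begin{equation}\label{eq:Fub}
m(x+N)=0\qquad\text{for Lebesgue-almost all }x.
\end{equation}
Since $Q_x(x+N)=s,$ the kernel $Q$ is not dominated on any nonempty open set, and hence it is not continuous in total variation on any such set. In particular, for additive noise (S) implies (W).

Let $\HH$ be the space of continuous functions $h:\W\to\R^d$ with the complete metric $\min\{1,\sup_w|h(w)-h'(w)|\}.$ A subset of $\HH$ is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{lemma}\label{l:sep}
Let $\eta$ not be absolutely continuous. Let $h_0\in\HH,$ let $r,\gamma>0,$ let $\lambda$ be a finite measure on $\W,$ and let $\mathcal D$ be a finite Borel partition of $\W.$ Then there are $h\in\HH$ with $\sup|h-h_0|\le r,$ disjoint compact sets $K_1,\ldots,K_l\subset\W,$ points $x_i\in\R^d,$ and disjoint Borel sets $N_i\subset x_i+N$ such that:
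\begin{itemize}
\item[{\rm(a)}] each $K_i$ lies in one element of $\mathcal D,$ and $\lambda(\W\setminus\bigcup_iK_i)<\gamma;$
\item[{\rm(b)}] $h=x_i$ on $K_i,$ $Q_{x_i}(N_i)=s,$ and $Q_{x_i}(N_j)=0$ for $j\ne i.$
\end{itemize}
\end{lemma}
\begin{proof}
Partition $\R^d$ into cubes with side $r/\sqrt d.$ By inner regularity, there are disjoint compact sets satisfying (a) such that each $h_0(K_i)$ lies in one cube. By \eqref{eq:Fub}, the points $x_i$ can be chosen in these cubes so that $\eta(x_j-x_i+N)=0$ for all $i\ne j.$ Let $N_i:=(x_i+N)\setminus\bigcup_{j\ne i}(x_j+N).$ By Tietze's theorem, the function equal to $x_i-h_0$ on $K_i$ extends to a continuous function on $\W$ whose coordinates are bounded by $r/\sqrt d.$ Adding it to $h_0$ gives $h.$
\end{proof}

\begin{theorem}\label{th:add}
Let $\eta$ not be absolutely continuous, and let $P_2$ be weakly continuous but not continuous in total variation. Then:
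\begin{itemize}
\item[{\rm(a)}] $P^h$ is not semi-uniform Feller for a residual set of $h\in\HH;$
\item[{\rm(b)}] if $w\mapsto P_2(\,\cdot\,|w,a)$ is not continuous in total variation for some fixed $a,$ in particular if the model is uncontrolled, then $\hat q^h$ is not weakly continuous for a dense set of $h\in\HH;$
\item[{\rm(c)}] if $P_2$ is dominated, in particular if it is setwise continuous, then $\hat q^h$ is weakly continuous for a residual set of $h\in\HH.$
\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose $(w_n,a_n)\to(w,a)$ and $\eps>0$ such that $\sigma_n:=\mu_n-\mu$ satisfies $\|\sigma_n\|\ge2\eps$ for all $n.$ For $g\in C_b(\R^d),$ the integral of $g$ with respect to $\sigma_nQ^h$ is continuous in $h.$ Therefore $\|\sigma_nQ^h\|$ is lower semicontinuous in $h,$ and the set
\[
\HH_n:=\{h\in\HH:\|\sigma_nQ^h\|>s\eps/2\}
\]
is open. Take a Borel set $B$ with $\sigma_n(B)\ge\eps.$ Apply Lemma~\ref{l:sep} with $\lambda=|\sigma_n|$ and $\mathcal D=\{B,\W\setminus B\}.$ If $C$ is the union of the sets $N_i$ with $K_i\subset B,$ then $\sigma_nQ^h(C)\ge s\eps-2\gamma.$ Thus $\HH_n$ is dense. For $h\in\bigcap_n\HH_n,$ property \eqref{eq:SUFh} fails with $f\equiv1.$

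(b) Choose $w_n\to w$ such that the measures \eqref{eq:mu} with $a_n=a$ do not converge in total variation. Fix $h_0\in\HH$ and $r>0.$ Let $\{p_j\}$ be a countable continuous partition of unity on $\R^d$ whose supports have diameters less than $r,$ and let $\psi_j:=p_j\circ h_0.$ For each $l,$ weak convergence gives
\[
\limsup_n\|\mu_n-\mu\|\le\sum_{j\le l}\limsup_n\|\psi_j\mu_n-\psi_j\mu\|+2\mu\Big(1-\sum_{j\le l}\psi_j\Big).
\]
Hence $\|\psi\mu_n-\psi\mu\|\not\to0$ for some $\psi=\psi_j.$ Since $\mu_n(\psi)\to\mu(\psi),$ the measure $\psi\mu$ is nonzero. For the same reason, $\psi\mu$ and all the measures $\psi\mu_n$ cannot be concentrated at one common point. So there is $k$ such that the support of $\psi(\mu+\mu_k)$ has at least two points.

Let $z_n:=(\delta_{w_n}+\delta_{w_k})/2$ and $z:=(\delta_w+\delta_{w_k})/2.$ The measures $\nu_n:=\psi\nu_{z_n,a}$ converge to $\nu:=\psi\nu_{z,a}$ weakly but not in total variation. Let $V$ be an open ball of radius $r$ containing the support of $p_j.$ On $V$ the kernel $Q$ is neither dominated nor continuous in total variation. Thus one of the conditions of Theorem~\ref{th:core} holds, and \eqref{eq:gap} is valid for some $f\in C_b(\W)$ and some regular $h_1:\W\to V.$

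Take a continuous function $p:\R^d\to[0,1]$ that equals $1$ on the support of $p_j$ and vanishes outside $V.$ Let $h:=h_0+(p\circ h_0)(h_1-h_0).$ Then $|h-h_0|\le2r,$ and $h=h_1$ wherever $\psi\ne0.$ Formula \eqref{eq:key} for the function $f\psi$ shows that $\hat q^h$ is not weakly continuous at $(z,a).$

(c) Let $\lambda\in\PP(\W)$ dominate $P_2,$ and fix a Borel injection $\iota:\W\to[1,2].$ Let $W$ and $\xi$ be independent with laws $\lambda$ and $\eta.$ Define $J:=\I_N(\xi)$ and
\[
e(h):=\inf_{g\in C_b(\R^d)}\mathbb E\,\big|g(h(W)+\xi)-J\iota(W)\big|.
\]
As is usual for optimal estimation costs (cf.\ \cite{YL}), $e$ is upper semicontinuous, being an infimum of continuous functions. The infimum does not change if $g$ ranges over all bounded Borel functions.

Apply Lemma~\ref{l:sep} with a partition on whose elements $\iota$ oscillates by at most $\gamma.$ Given $W\in K_i,$ almost surely the observation belongs to $N_i$ if $J=1,$ and it belongs to none of the sets $N_j$ if $J=0.$ Taking $g:=\sum_i\iota(v_i)\I_{N_i}$ with $v_i\in K_i,$ we obtain $e(h)\le3\gamma.$ Thus the sets $\{e<1/k\}$ are open and dense, and $\{e=0\}$ is residual.

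Let $e(h)=0.$ Then $J\iota(W)$ is almost surely a Borel function of the observation. This remains true when $W$ has the law $\nu_{z,a}\ll\lambda.$ So the observation determines $J,$ and it determines $W$ when $J=1.$ Consequently,
\[
\hat q^h(\,\cdot\,|z,a)=s\,\nu_{z,a}\{w':\delta_{w'}\in\,\cdot\,\}+(1-s)\,\hat q^h_{\rm ac}(\,\cdot\,|z,a).
\]
Here $\hat q^h_{\rm ac}$ is the filter for the absolutely continuous noise distribution $\eta(\,\cdot\,\setminus N)/(1-s),$ and the second term is absent if $s=1.$ The first term is weakly continuous because $P_2$ is. The second one is weakly continuous by Theorem~\ref{th:known}.
\end{proof}

\begin{remark}
Example~1 in \cite{FK} has additive noise with $\eta=\delta_0,$ $h(w)=\min\{w,0\},$ and $P_2(\,\cdot\,|w,a)=\delta_{\max\{w,0\}}.$ By Theorem~\ref{th:add}(a), every additive-noise example outside (W) and (T) loses the semi-uniform Feller property under some arbitrarily small uniform perturbation of $h.$ Statement (c) shows that ``dense'' cannot be replaced with ``residual'' in (b). Statements (a) and (c) together show that, for dominated $P_2,$ the phenomenon of \cite[Remark~1]{FK} is generic in the setting of Theorem~\ref{th:add}: the filter is weakly continuous, while $P^h$ is not semi-uniform Feller.
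\end{remark}

Finally, we show that the regularity of the counterexamples cannot be raised from $C^\infty$ to analytic. A distribution $\eta$ on $\R$ is a \emph{Rajchman measure} if $\hat\eta(t):=\int e^{-itx}\eta(dx)\to0$ as $|t|\to\infty.$ The implication from (a) to (b) below adapts an observation of Cost\'e on convolution operators; see \cite[Chapter III]{DU}.

\begin{theorem}\label{th:Raj}
Let $\W=\Y=\R,$ and let $\eta$ not be a Dirac measure. Statements {\rm(a)--(c)} are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\eta$ is a Rajchman measure;
\item[{\rm(b)}] $P^h$ is semi-uniform Feller for each real-analytic $h:\R\to\R$ and each setwise continuous $P_2$ with Lebesgue densities, with any set of controls;
\item[{\rm(c)}] $\hat q^h$ is weakly continuous for $h(w)=w$ and each uncontrolled setwise continuous $P_2$ with Lebesgue densities.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a). For a constant $h,$ property \eqref{eq:SUFh} is obvious. For a nonconstant analytic $h,$ preimages of Lebesgue-null sets are null. Hence the images of $f\mu_n-f\mu$ under $h$ have densities $u_n,$ and $u_n\to0$ weakly in $L_1(\R).$ We need to show that $\|u_n*\eta\|_{L_1}\to0.$

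By the Dunford--Pettis theorem, the sequence $\{u_n\}$ is uniformly integrable and tight. Thus, for each $\eps>0,$ there are $M$ and functions $v_n$ with $|v_n|\le M\I_{[-M,M]}$ and $\|u_n-v_n\|_{L_1}\le\eps.$ The functions $v_n*\eta$ have the common integrable majorant $M\I_{[-M,M]}*\eta.$ By Plancherel's theorem,
\[
\|(v_n*\eta)(\,\cdot+\tau)-v_n*\eta\|_{L_2}\le\sqrt{2M^3}\,\sup_t|\hat\eta(t)|\,|e^{it\tau}-1|,
\]
and the right-hand side tends to zero as $\tau\to0$ by (a). By the Kolmogorov--Riesz criterion, $\{v_n*\eta\}$ is relatively compact in $L_1(\R).$ Since $\eps$ is arbitrary, so is $\{u_n*\eta\}.$ This sequence converges weakly to zero, and therefore it converges in norm. This proves (b). Statement (b) implies (c) by Theorem~\ref{th:known}.

Suppose that (a) fails. Then there are $t_n\to+\infty$ such that $e^{-it_nx}$ converges weakly$^*$ in $L_\infty(\eta)$ to a nonzero function $\chi.$ Replacing $t_n$ with $t_n+\tau$ multiplies $\chi$ by $e^{-i\tau x}.$ Since $\eta$ is not a Dirac measure, we can thus assume that $\chi$ is not $\eta$-almost surely constant. Then there is a real continuous function $g$ with compact support such that the continuous integrable functions
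\[
A(y):=\int g(y-x)\,\eta(dx),\qquad B(y):=\int g(y-x)\chi(x)\,\eta(dx)
\]
satisfy $A(0)=0\ne B(0).$

Let $\mu$ be the standard normal distribution with density $\phi,$ and let $\mu_n(dw):=c_n(1+\cos t_nw)\mu(dw),$ where $c_n\to1$ are normalizing constants. By the Riemann--Lebesgue lemma, $\mu_n\to\mu$ setwise. Let $P_2(\,\cdot\,|w)$ equal $\mu$ for $w\le0,$ $\mu_n$ for $w=1/n,$ and $\mu_1$ for $w\ge1,$ and interpolate linearly between the points $1/n.$ This kernel is setwise continuous and has Lebesgue densities.

Let $f:=g/\phi$ and $h(w)=w.$ The measure $(f\mu)Q^h$ has the density $A.$ The measure $(f\mu_n)Q^h$ has the density $c_n\big(A(y)+\operatorname{Re}(e^{it_ny}B_n(y))\big),$ where $B_n(y):=\int g(y-x)e^{-it_nx}\eta(dx).$ We have $B_n\to B$ pointwise and $|B_n|\le|g|*\eta,$ so $B_n\to B$ in $L_1(\R).$ Approximating $A$ and $B$ in $L_1(\R)$ by step functions and averaging over the fast phase, we obtain
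\[
\lim_{n\to\infty}\|(f\mu_n)Q^h\|=\int_\R\frac1{2\pi}\int_0^{2\pi}\big|A(y)+|B(y)|\cos\alpha\big|\,d\alpha\,dy.
\]
The inner average is at least $|A(y)|.$ It is strictly larger when $|B(y)|>|A(y)|,$ which holds near $y=0.$ Thus the limit exceeds $\|(f\mu)Q^h\|,$ and (c) fails by \eqref{eq:key}.
\end{proof}

\begin{example}
For $b>2,$ let $\eta_b$ be the distribution of $\sum_{k\ge1}\pm b^{-k}$ with independent fair signs. This distribution is singular. By the theorems of Erd\H{o}s and Salem \cite{Er,Sa}, it is a Rajchman measure if and only if $b$ is not a Pisot number. Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates have moduli less than $1.$

Consider the observation $y=w'+\xi$ with $\xi$ distributed according to $\eta_b.$ By Theorem~\ref{th:Raj}, the filter is weakly continuous for all setwise continuous transition kernels on $\R$ with Lebesgue densities exactly when $b$ is not a Pisot number. For instance, this is true for $b=5/2$ and false for $b=3.$

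Now take $b=5/2$ and the kernel $P_2$ from the preceding proof with $t_n=n.$ None of Assumptions (W), (S), (T) holds. By Theorem~\ref{th:weak}, the filter is discontinuous for some $C^\infty$ function $h.$ By Theorem~\ref{th:Raj}, $P^h$ is semi-uniform Feller for every real-analytic $h.$ Thus regular functions cannot be replaced with analytic functions in Theorems~\ref{th:suf} and~\ref{th:weak}.
\end{example}

\end{document}
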